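# The Cost of Updating an Optimal Replica Placement in Tree Networks with QoS and Bandwidth Constraints and the Closest Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an optimal replica placement can be maintained when client requests change. The network is a fixed tree with $N$ nodes, servers of equal capacity $W$, bandwidth limits, QoS ranges of at most $L$ hops, and the *Closest* policy. Under the Online Matrix-Vector (OMv) conjecture, no algorithm with polynomial preprocessing maintains the optimal number of replicas in time $O(L^{1-\varepsilon})$ per update, even on binary trees with $N=\Theta(L^2)$. We also give a deterministic algorithm with worst-case update time $O(L\log^2N\log(NW))$ on every tree. Under OMv, the exponent of $L$ is thus optimal for $L=O(\sqrt N)$. With heterogeneous servers, OMv rules out update time $O(N^{1/4-\varepsilon})$ already for $L=3$.

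**Keywords:** replica placement, tree networks, *Closest* policy, quality of service, dynamic algorithms, conditional lower bounds.

## 1 Introduction

The subject of this paper is replica placement in a tree network whose request rates change over time. Clients sit at the leaves, and replicas may be installed on internal nodes. Under the *Closest* policy, the requests of a client travel towards the root and stop at the first replica. A replica can process at most $W$ requests, every link has a bandwidth, and every client must be served within its own Quality of Service (QoS) range, which is at most $L$ hops. The goal is to use as few replicas as possible. We ask how much computation is needed to restore optimality after a single change.

Most earlier work assumes that the requests are fixed. With server capacities alone, the problem is essentially the tree partitioning problem of Kundu and Misra [8]. Liu, Lin and Wu [9] added QoS ranges and gave a dynamic program based on contribution functions. Rehn-Sonigo [10] extended it to bandwidth constraints, with running time $O(LN\log N)$ on $N$ nodes. We use her model. Other access policies are compared in [3].

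Changing requests were considered by Benoit, Renaud-Goud and Robert [4]. They optimize the reuse of existing servers, and solve each new instance by dynamic programming. Henzinger et al. [7] maintain monotone dynamic programs under updates, including one for source location. Their solutions are approximate, and their bounds on trees depend on the height. We know of no earlier lower bound on the update time of our problem. The immediate upper bounds come from solving the instance again, or from recomputing the contribution functions on the path to the root, which takes $O(HL\log N)$ time in a tree of height $H$.

Our first contribution is a lower bound. Under the OMv conjecture [6], updates cannot be processed in time $O(L^{1-\varepsilon})$ after polynomial preprocessing (Theorem 2). This holds for $N=\Theta(L^\alpha)$ with any fixed $\alpha\ge2$. It holds even when the tree is binary, bandwidths are unlimited, all clients have the same range, and each update adds or removes one request.

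Our second contribution is an exact algorithm that matches this bound in the full model of [10] (Theorem 1). It handles a change of a demand, a range or a bandwidth in time $O(L\log^2N\log(NW))$, whatever the height and the degrees. It maintains the optimal number of replicas, and finds the server of any client in an optimal placement in time $O(\log^2N)$. Up to logarithmic factors, the whole tree is reoptimized in the time that [10] spends on one node of bounded degree.

Finally, the algorithm needs homogeneous servers. With individual capacities, OMv excludes update time $O(N^{1/4-\varepsilon})$ even for $L=3$ (Theorem 3). Both lower bounds concern updates only, and say nothing about the time needed to solve one instance.

Section 2 fixes the notations. Section 3 describes the two phases of the algorithm with examples, then analyzes its complexity and proves its optimality. Section 4, which can be read directly after Section 2, proves the lower bounds. Section 5 concludes.

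## 2 Notations

The tree $T$ has $N$ nodes and root $r$. Its leaves are the clients, and $\mathcal N$ is its set of internal nodes. A client $c$ has an integer demand $w(c)\ge0$ and a range $q(c)\in\{1,\dots,L\}$, where $2\le L\le N$. The link above a node $v$ has bandwidth $\mathsf{BW}(v)$, a nonnegative integer or $\infty$. We put $\mathsf{BW}(r)=\infty$. The capacity $W$ is a positive integer.

Given $R\subseteq\mathcal N$, the *server* of a client is its closest ancestor in $R$. The set $R$ is *valid* if:

- every client $c$ with positive demand has a server within $q(c)$ hops;
- no server receives more than $W$ requests;
- no link carries more requests than its bandwidth.

We write $\mathrm{OPT}$ for the least size of a valid set.

An *update* changes one demand, one range or one bandwidth. The tree, $W$ and $L$ stay fixed. A valid set exists exactly when $\mathcal N$ is valid, that is, when every client fits on its own link and the client children of each node have total demand at most $W$. This can be checked in constant time per update, and we assume that it always holds. Arithmetic on input numbers and their sums takes constant time.

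## 3 Dynamic Replica Placement Algorithm (DRP)

We first transform $T$ into a tree $T^*$. Every node of $\mathcal N$ receives a new internal child, called a *dummy*. The dummy has one client, of demand $W$ and range 2. The new links have unlimited bandwidth. This transformation raises the optimum by exactly $|\mathcal N|$ and removes the special case of a subtree that sends no requests upwards (Lemma 1).

We then use the heavy path decomposition [12]. Every node of $\mathcal N$ with children in $\mathcal N$ is joined to one of them whose subtree is largest. The resulting paths are called *spines*. A path from a client to the root meets $O(\log N)$ spines.

Phase 1 is run after each update and repairs the spines that it affects. Phase 2 is run on request and finds the server of a client.

### 3.1 Terminology

**Contribution functions.** A *placement below* an internal node $v$ of $T^*$ is a set $R$ of internal nodes strictly below $v$ such that $R\cup\{v\}$ is valid in the subtree of $v$. Let $m(v)$ be its least size.

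For $i\ge1$, consider the placements of size $m(v)$ in which the requests reaching $v$ fit in $\mathsf{BW}(v)$ and may travel $i$ more hops without exceeding their ranges. Let $C(v,i)$ be the least number of requests reaching $v$ in such a placement, or $\infty$ if there is none. It is nondecreasing in $i$. A dummy has $m(v)=0$, $C(v,1)=W$, and $C(v,i)=\infty$ for $i\ge2$.

These notions are adapted from [9, 10]. Our definition tests the *total* flow against $\mathsf{BW}(v)$, a test that the printed recurrence of [10] omits at internal nodes. We prove all the properties that we need.

**Positions.** Fix a spine $v_1,\dots,v_n$, numbered from bottom to top. We call $k$ the *position* of $v_k$. The *side children* of $v_k$ are its internal children outside the spine. Each is a dummy or the top of another spine. A *target* $t\ge k$ stands for a server $t-k$ hops above $v_k$. Targets may exceed $n$, and may formally lie above the root.

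Let $D_k(t)$ be the total demand of the client children of $v_k$, or $\infty$ if one of them has positive demand and range less than $t-k+1$. Let $S_k(p,t)$ be $D_k(t)$ plus the sum of the $p$ smallest values $C(u,t-k+1)$ over the side children $u$. Let $p_k$ be the largest $p$ with $S_k(p,k)\le W$. Define
$$
A_k^c(t)=S_k(p_k-c,t),\qquad
\beta_k=\sum_{u}\bigl(m(u)+1\bigr)-p_k,\qquad
b_k=\min\{W,\mathsf{BW}(v_k)\},
$$
where $u$ ranges over the side children and $A_k^c(t)=\infty$ for $c>p_k$.

Thus $\beta_k$ replicas are unavoidable in the side subtrees of $v_k$. If we pay for $c$ more, position $k$ sends $A_k^c(t)$ requests towards target $t$. The values $A_k^c(t)$ are nonnegative and nondecreasing in $t$, and $A_k^0(k)\le W$.

**Plans.** A *segment* is an interval $(i,j]$ of positions with an integer *payment* $c_k\ge0$ at each position. For $t\ge j$ and $0\le\rho\le W$, it is *$(t,\rho)$-feasible* if its flows
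$$
\varphi_e=\sum_{k=i+1}^{e}A_k^{c_k}(t)
$$
satisfy $\varphi_e\le b_e$ for $i<e<j$ and $\varphi_j\le\rho$. It is *feasible* if it is $(j,W)$-feasible.

By monotonicity, a $(t,\rho)$-feasible segment is feasible. It can also be split anywhere: the lower part is feasible and the upper part is $(t,\rho)$-feasible.

A *plan* for $(a,j]$ is a partition of this interval into feasible segments. The upper ends of the segments, other than $j$, are its *cuts*. They represent replicas on the spine. The *cost* of a plan is its number of cuts plus its total payment. Let $\mathrm{opt}(a,j)$ be the least cost.

**Patterns.** Fix $1\le t<n+L$ and $0\le\rho\le W$, and put $j=\min\{t,n\}$. The *window* of $t$ is $(\max\{0,t-L\},j]$. Position $k$ is *big* at $t$ if $A_k^0(t)>W/2$. The *default payment* is 1 at big positions and 0 elsewhere.

A big position $k$ of the window *fits* if $(k-1,j]$ is $(t,\rho)$-feasible with payment 0 at $k$ and default payments above $k$. Let $h$ be the highest position that fits, or $h=0$ if none does. The *pattern of $(t,\rho)$* consists of the default payments on the window, except that nothing is paid at $h$.

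Let $\lambda$ be the least $i\ge\max\{0,t-L\}$ for which the pattern makes $(i,j]$ $(t,\rho)$-feasible, or $\lambda=j$ if there is none. For $\lambda\le i<j$, let $y(i)$ be the total payment of the pattern on $(i,j]$.

**Pointers.** An interval $(i,j]$ is *rigid* if none of its optimal plans has a cut. For instance, $(j-1,j]$ is rigid. The *pointer* $\pi(j)$ is the least $i\ge0$ for which $(i,j]$ is rigid. Its *weight* is $\mathrm{opt}(\pi(j),j)+1$. Let $g(j)$ be the total weight of the chain $j,\pi(j),\pi(\pi(j)),\dots,0$, with $g(0)=0$.

We will show that each pointer depends on at most $L$ positions, and yet every chain describes an optimal plan. The idea of maintaining greedy choices as a forest comes from dynamic interval scheduling [5]. The difficulty here is to identify such choices and to compute them quickly.

### 3.2 Phase 1: Bottom up repair of pointers and contribution functions

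We store $m$ and $C$ only for dummies and for the tops of spines. An update changes the data of at most one position $k$. We repair its spine in three steps. The new values of $m(v_n)$ and $C(v_n,\cdot)$ then change one position of the next spine, and we continue in this way up to the root.

**Step 1: the position.** Recompute $p_k$, $\beta_k$, $b_k$, and the values $A_k^0(t)$ and $A_k^1(t)$ for $k\le t<k+L$.

**Step 2: the pointers.** Put $a=\max\{0,k-L\}$ and $x_a=0$. For $j=a+1,\dots,\min\{n,k+L-1\}$:

1. Find $h$ and $\lambda$ for the pattern of $(j,W)$.
2. Find the index $i$ with $\max\{a,\lambda\}\le i<j$ that minimizes $x_i+y(i)$.
3. Put $x_j=x_i+y(i)+1-2^{a-j}$.
4. If $j\ge k$, store $\pi(j)=i$, its weight $y(i)+1$, and $h$.

**Step 3: the top of the spine.** Put $m(v_n)=\sum_{e=1}^n\beta_e+g(n)-1$. For each target $t$ with $n<t<n+L$, say that $\rho$ is *accepted* if the pattern of $(t,\rho)$ satisfies
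$$
\min_{\lambda\le i<n}\bigl(g(i)+y(i)\bigr)=g(n)-1. \tag{1}
$$
An empty minimum is $\infty$. Find the least accepted integer $\rho\in[0,b_n]$ by binary search. Store it as $C(v_n,t-n)$, together with its $h$ and a minimizing $i$. If no value is accepted, store $\infty$.

At the end, report $\mathrm{OPT}=m(r)+1-|\mathcal N|$.

### 3.3 Example of Phase 1

Let $W=10$ and $L=4$. All original clients have range 4, and bandwidths are unlimited. The spine $v_1,\dots,v_4$ ends at the root, and its nodes have one client each, with demands $2,1,1,2$. The nodes $v_2$ and $v_3$ also have side children $u_2$ and $u_3$, with one client each, of demands 8 and 6.

For targets up to 4, the values $A_k^0$ are $2,9,7,2$, and $A_2^1=A_3^1=1$. Positions 2 and 3 are big. Step 2 with $a=0$ gives the following values.

| $j$ | $h$ | $\lambda$ | $x_i+y(i)$ for $\lambda\le i<j$ | $\pi(j)$ | $x_j$ |
|---|---|---|---|---|---|
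| 1 | 0 | 0 | $0$ | 0 | $1/2$ |
| 2 | 2 | 1 | $1/2$ | 1 | $5/4$ |
| 3 | 3 | 0 | $1,\ 3/2,\ 5/4$ | 0 | $15/8$ |
| 4 | 3 | 1 | $3/2,\ 5/4,\ 15/8$ | 2 | $35/16$ |

The chain $4,2,1,0$ gives the three replicas $v_4,v_2,v_1$.

Now lower the demand under $u_3$ from 6 to 4. Position 3 is no longer big. For $j=4$ we obtain $h=\lambda=0$ and $\pi(4)=0$, with weight 2. The optimum drops to two replicas.

### 3.4 Phase 2: Top down search for a server

To find the server of a client with positive demand, we visit the spines from the root down to that client. We regard $r$ as a replica of $T^*$. Each spine is given a plan in one of two ways.

- If its top is a replica, use the chain from $n$. Each segment $(\pi(j),j]$ has target $j$ and its stored pattern.
- Otherwise the spine inherits a server and a target $t>n$. Use the last segment $(i,n]$ stored with $C(v_n,t-n)$, and below it the chain from $i$.

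Let $k$ be the position at which the path to the client leaves the spine. Find the segment containing $k$, its target $t$, its server, and the payment $c_k$. If the client is a child of $v_k$, return that server.

Otherwise the path enters a side child $u$. We say that $u$ is *kept* if it is among the $p_k-c_k$ side children with the smallest values $C(u,t-k+1)$, with ties broken by identifier. A kept child inherits the server, which lies $t-k+1$ hops above it. Every other side child is a replica.

### 3.5 Example of Phase 2

After the update of Section 3.3, the root spine has the single segment $(0,4]$, with payments $0,1,0,0$. At position 3 we have $p_3-c_3=1$, so $u_3$ is kept and its client is served by $v_4$. At position 2 we have $p_2-c_2=0$, so $u_2$ is a replica and serves its own client. The loads of $v_4$ and $u_2$ are 10 and 8.

### 3.6 Complexity

**Positions.** For every $k$ and every $t\in[k,k+L)$, keep the values $C(u,t-k+1)$ in a balanced search tree with subtree sizes and sums. Keep also the total demand of the client children, and a heap of the ranges of those with positive demand. Step 1 then takes $O(L\log N)$ time. It also yields the first target at which $k$ is big, which is at most $k+L$ by Lemma 1. The sum of the $\beta_k$ is updated by difference.

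**Patterns.** For each target $t$, keep a balanced binary tree over its window. A node with interval $I$ stores three numbers:

- $f(I)$, the total flow generated in $I$ under default payments;
- $s(I)$, the minimum over $e\in I$ of $b_e$ minus the default flow generated in $I$ up to and including $e$;
- $z(I)$, the least flow leaving $I$ when we start at a big position of $I$, pay 0 there, pay by default above it, and respect all the limits $b_e$ from that position to the end of $I$. It is $\infty$ if this is impossible.

If $J$ lies directly above $I$, then
$$
f(I\cup J)=f(I)+f(J),\qquad s(I\cup J)=\min\{s(I),\,s(J)-f(I)\},
$$
$$
z(I\cup J)=
\begin{cases}
\min\{z(J),\,z(I)+f(J)\}&\text{if }z(I)\le s(J),\\
z(J)&\text{otherwise.}
\end{cases}
$$
A position lies in $L$ windows, so these trees are repaired in $O(L\log L)$ time.

To find the pattern of $(t,\rho)$, temporarily replace the limit $b_j$ by $\rho$. Then $h$ is the largest $k$ with $z([k,j])<\infty$. Next, if $h\neq0$, temporarily set the payment at $h$ to 0. Then $\lambda$ is the least $i$ with $s((i,j])\ge0$. Both conditions are monotone, so each is resolved by one descent of the tree. A pattern therefore costs $O(\log L)$ time.

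**Minima.** The value $y(i)$ is the number of big positions in $(i,j]$, minus 1 if $i<h$. In Step 2 we store the keys
$$
x_i+\#\{\text{positions of }(i,j]\text{ that are big at }j\}
$$
in a segment tree supporting range addition and range minimum. As $j$ increases, each position $e$ becomes big at most once, and we then add 1 to the keys with $i<e$. Each minimization needs two range queries, one for $i<h$ and one for $i\ge h$. This makes $O(L)$ operations in all.

The numbers $x_j$ may have $\Theta(L)$ bits, but they need not be written out. Write $x_j$ as an integer minus $\theta_j\in[0,1)$. Then $\theta_a=0$, and $\theta_j=\theta_i+2^{a-j}$ for the chosen index $i$. All earlier values are multiples of $2^{a-j+1}$, so $\theta_j$ is the immediate successor of $\theta_i$ among them. We store the integers explicitly and keep the order of the $\theta_j$ in a balanced tree with ranks. Two keys are compared in $O(\log L)$ time, and Step 2 takes $O(L\log^2L)$ time.

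Step 3 uses the same method with $g(i)$ in place of $x_i$, for $\max\{0,n-L\}\le i<n$, while $t$ increases. Each test (1) costs $O(\log L)$. Given these values $g(i)$, the step takes $O(L\log L\log(2W))$ time.

**Chains.** Keep a fixed balanced binary tree over the spine. For each of the $L$ highest positions of its interval $I$, a node stores the last position in $I$ on the chain from that position, and the weight accumulated up to there.

By Lemma 4, a pointer descends at most $L$ positions. A chain can therefore enter an interval from above only through its $L$ highest positions. Hence a node is computed from its children in $O(\min\{L,|I|\})$ time, and changing $L$ consecutive pointers costs $O(L)$ per level.

To follow the chain from $j$ until it passes below $k$, split $[k,j]$ into $O(\log N)$ node intervals and traverse them from the top. This gives $g(j)$, or the segment containing $k$, in $O(\log N)$ time.

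**Total.** One spine is repaired in $O(L\log N\log(NW))$ time, and an update affects $O(\log N)$ spines. Phase 2 spends $O(\log N)$ time per spine. All structures occupy $O(LN)$ words. They are built from the bottom up, with the same steps, in $O(LN\log N\log(NW))$ time.

### 3.7 Optimality

We first justify the transformation and the use of plans. We then show that patterns suffice and that chains are optimal.

**Lemma 1.** *The following hold in $T^*$.*

1. *Every placement of size $m(v)$ below $v$ lets at least one request reach $v$.*
2. *$C(v,i)=\infty$ for $i\ge L$, and $A_k^0(t)=\infty$ for $t\ge k+L$.*
3. *The optimum of $T$ is $m(r)+1-|\mathcal N|$. Deleting the servers of the dummy clients from an optimal set for $T^*$ gives an optimal set for $T$, and the original requests keep their servers.*

*Proof.* (1) This is clear for a dummy. If no request reaches $v\in\mathcal N$, then its dummy is a replica. Removing that replica gives a smaller placement below $v$.

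(2) A request reaching $v$ has already travelled at least one hop, so the first claim follows from (1). If a client child of $v_k$ has positive demand, then $D_k(t)=\infty$ for $t\ge k+L$. Otherwise the dummy shows that $p_k\ge1$, and the first claim applies to the side children.

(3) If $R$ is valid in $T^*$, then $R\setminus\{r\}$ is a placement below $r$. If this placement has size $m(r)$, then $r\in R$ by (1). So the optimum of $T^*$ is $m(r)+1$.

Adding all dummies to a valid set for $T$ gives a valid set for $T^*$. Conversely, each dummy client saturates its server. These $|\mathcal N|$ servers are distinct and receive no original request, so they can be deleted. ∎

**Lemma 2.** *On every spine, $m(v_n)=\sum_k\beta_k+\mathrm{opt}(0,n)$. For $t>n$, the value $C(v_n,t-n)$ is the least $\rho\le b_n$ such that some optimal plan for $(0,n]$ has a $(t,\rho)$-feasible last segment, and is $\infty$ if there is none.*

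*Proof.* Fix $t\ge n$. Give the last segment the target $t$, and every other segment its own upper end as target.

Take a plan whose last segment is $(t,\rho)$-feasible, and put a replica at each cut. At a position $k$ with target $t'$, keep the $p_k-c_k$ side children with the smallest values $C(u,t'-k+1)$, using placements that attain these values. Give every other side child a replica and a minimum placement below it. The result is a placement below $v_n$ whose size is $\sum_k\beta_k$ plus the cost of the plan. At most $\rho$ requests reach $v_n$, and they may travel $t-n$ more hops.

Conversely, take a placement $R$ with this last property, and use its spine replicas as cuts. Let $u$ be a side child at a position $k$ with target $t'$. All requests reaching $u$ have the same server, so $R$ induces a placement below $u$. Hence the subtree of $u$ contains at least $m(u)$ replicas. If it contains exactly $m(u)$, then $u\notin R$, and $u$ sends at least $C(u,t'-k+1)$ requests to $v_k$.

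Suppose that this equality holds for exactly $p$ side children of $v_k$. Then position $k$ contributes at least $S_k(p,t')$ requests. Thus $S_k(p,k)\le S_k(p,t')\le W$, and $p\le p_k$. The payments $c_k=p_k-p$ give a plan of cost at most $|R|-\sum_k\beta_k$ whose last segment is $(t,\rho)$-feasible.

Taking $(t,\rho)=(n,W)$ proves the first claim. The second follows by applying the same correspondence to placements of size $m(v_n)$. ∎

The next lemma is the structural reason for the fast update. Among all choices of payments, only one has to be examined.

**Lemma 3.** *Let $1\le t<n+L$, $0\le\rho\le W$, $j=\min\{t,n\}$ and $0\le a<j$. Suppose that some optimal plan for $(a,j]$ has a $(t,\rho)$-feasible last segment. Choose such a plan whose last segment $(i,j]$ is shortest. Then $i\ge t-L$, and the payments on $(i,j]$ are those of the pattern of $(t,\rho)$.*

*Proof.* Let $\varphi_e$ be the flows of the last segment for target $t$, and put $\varphi_i=0$. We establish three properties of every position $k\in(i,j]$. If one of them failed, we would obtain either a cheaper plan, or an equally cheap plan with a shorter $(t,\rho)$-feasible last segment.

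**(a)** *$c_k\le1$.* Otherwise set $c_k=0$ and make $k$ a segment of its own, which is feasible because $A_k^0(k)\le W$. If $k=j$, this needs at most one new cut and lowers the cost. If $k<j$, it needs at most two and shortens the last segment.

**(b)** *If $c_k=1$, then $\varphi_{k-1}+A_k^0(k)>W$.* Otherwise $(i,k]$ is feasible with $c_k=0$. Make this change, and cut at $k$ if $k<j$.

**(c)** *If $c_k=1$, then $(k-1,j]$ is not $(t,\rho)$-feasible when $c_k$ is replaced by 0.* Otherwise make this replacement, and cut at $k-1$ if $k-1>i$.

By (a) and (b), $c_{i+1}=0$. So $A_{i+1}^0(t)$ is finite, and Lemma 1 gives $i\ge t-L$.

Next suppose that $c_k=1$ at a position that is not big. By (b),
$$
\varphi_k\ \ge\ \varphi_{k-1}\ >\ W-A_k^0(k)\ \ge\ W-A_k^0(t)\ \ge\ A_k^0(t).
$$
Starting the segment at position $k$ with payment 0 therefore lowers the flow at $k$ and at all higher positions. This contradicts (c). So payments occur only at big positions.

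Since $\varphi_j\le W$, at most one big position of $(i,j]$ has payment 0. If there is one, it fits, and by (c) no higher position fits. It is therefore $h$. If there is none, then by (c) no position of $(i,j]$ fits, and $h\le i$. In both cases the payments agree with the pattern. ∎

**Lemma 4.** *Let $(i,j]$ be rigid, and consider the pattern of $(j,W)$. Then $i\ge\lambda\ge j-L$ and $y(i)=\mathrm{opt}(i,j)$. In particular, $\pi(j)$, its weight and its pattern depend only on the positions in $(j-L,j]$.*

*Proof.* Apply Lemma 3 with $a=i$, $t=j$ and $\rho=W$. By rigidity, the last segment is the whole interval. For the final claim, note that rigidity and the optimal cost of an interval depend only on its own positions. ∎

It remains to explain the fractions in Step 2. For $i<k<j$, the difference $\mathrm{opt}(i,j)-\mathrm{opt}(i,k)-\mathrm{opt}(k,j)$ is 0 or 1. Integer arrays with this property appear in Shi's description of alcoves [11], where they are the rounded differences of a single real sequence. This suggests that one sweep can account for all intervals at once. We prove what we need directly.

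**Lemma 5.** *For any starting index $a\ge0$, the recurrence of Step 2 selects at each $j$ the least $i\ge a$ for which $(i,j]$ is rigid. Moreover, for every $j\ge1$, the chain of pointers from $j$, with its patterns, is an optimal plan for $(0,j]$. Thus $g(j)=\mathrm{opt}(0,j)+1$.*

*Proof.* Define the *price* of a plan for $(a,j]$ with set of cuts $K$ as its total payment plus
$$
\sum_{k\in K\cup\{j\}}\bigl(1-2^{a-k}\bigr).
$$
Let $X_j$ be the least price, and let $X_a=0$.

For $a\le i<j$, join a plan of least price for $(a,i]$ to an optimal plan for $(i,j]$. This gives
$$
X_j\le X_i+\mathrm{opt}(i,j)+1-2^{a-j}. \tag{2}
$$
If $(i,j]$ is not rigid, the second plan can be chosen with a cut, and (2) is strict. If $(i,j]$ is the last segment of a plan of least price, then (2) is an equality. Hence every minimizer $i$ of $X_i+\mathrm{opt}(i,j)$ gives equality in (2), and its interval $(i,j]$ is rigid.

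We claim also that
$$
X_j>X_i+\mathrm{opt}(i,j)\qquad(a\le i<j). \tag{3}
$$
Take a plan of price $X_j$. If $i>a$ and $i$ is not a cut, add a cut there. In every case the price rises by at most $1-2^{a-i}$. The resulting price is at least
$$
X_i+\mathrm{opt}(i,j)+1-\sum_{k=i+1}^{j}2^{a-k}\ >\ X_i+\mathrm{opt}(i,j)+1-2^{a-i},
$$
which proves (3).

Let $i^*\ge a$ be least such that $(i^*,j]$ is rigid, and let $i^*<i<j$. No plan for $(i^*,j]$ with a cut at $i$ is optimal, so
$$
\mathrm{opt}(i^*,j)\le\mathrm{opt}(i^*,i)+\mathrm{opt}(i,j).
$$
Applying (3) to $i^*$ and $i$, we obtain
$$
X_i+\mathrm{opt}(i,j)>X_{i^*}+\mathrm{opt}(i^*,i)+\mathrm{opt}(i,j)\ge X_{i^*}+\mathrm{opt}(i^*,j).
$$
So $i^*$ is the unique minimizer.

Every index examined in Step 2 satisfies $y(i)\ge\mathrm{opt}(i,j)$. By Lemma 4, $i^*$ is examined and satisfies this with equality. By induction on $j$, the algorithm selects $i^*$ and $x_j=X_j$.

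Finally take $a=0$. Equality in (2) along the chain shows that its plan has the least price. The price of any plan lies strictly between its cost and its cost plus one. A plan of least price therefore has least cost. ∎

**Theorem 1.** *On a fixed tree with homogeneous servers, and for updates that keep the instance feasible, DRP maintains $\mathrm{OPT}$ deterministically in worst-case time $O(L\log^2N\log(NW))$ per update. Between updates, it returns the server of any client with positive demand in time $O(\log^2N)$, consistently with one optimal placement. It uses $O(LN)$ words and $O(LN\log N\log(NW))$ preprocessing time.*

*Proof.* Suppose that position $k$ has changed and that the values of its side children are correct. Step 1 applies the definitions. By Lemma 4, only the pointers at $k\le j<k+L$ can change, and they satisfy $\pi(j)\ge\max\{0,j-L\}\ge a$. By Lemma 5, Step 2 computes them correctly.

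Lemmas 2 and 5 give the formula for $m(v_n)$. In (1), the number $g(i)+y(i)$ is the cost of a plan for $(0,n]$ with a $(t,\rho)$-feasible last segment, and $g(n)-1=\mathrm{opt}(0,n)$. So acceptance implies that an optimal plan with such a last segment exists. Lemma 3 gives the converse. Acceptance is therefore monotone in $\rho$, and by Lemma 2 the binary search computes $C(v_n,t-n)$.

Induction up the spines and Lemma 1 show that the reported optimum is correct. Phase 2 follows the construction in the first half of the proof of Lemma 2, with all choices fixed by the stored data. Its answers thus belong to one optimal set for $T^*$, and by Lemma 1 to one for $T$. The time and space bounds were proved in Section 3.6. ∎

## 4 Lower Bounds on the Update Time

### 4.1 Terminology

In the OMv problem, an algorithm receives an $n\times n$ Boolean matrix $M$ and then $n$ vectors. It must output the Boolean product of $M$ with each vector before it sees the next one. The *OMv conjecture* states that for no $\varepsilon>0$ can this be done in total time $O(n^{3-\varepsilon})$ with error probability at most $1/3$. Some hinted variants were recently refuted [2]. To our knowledge the conjecture itself remains open; see [1] for a recent use.

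We use the following consequence.

**Fact** (Henzinger, Krinninger, Nanongkai and Saranurak [6, Section 2.2]). *Assume the OMv conjecture, and let $\varepsilon>0$. No algorithm can preprocess $M$ in polynomial time and then, for $n$ pairs $(u,v)$ of Boolean vectors given online, decide whether $u_i=M_{ij}=v_j=1$ for some $i,j$, in total time $O(n^{3-\varepsilon})$ and with error probability at most $1/3$.*

Call a pair $(u,v)$ *positive* if such $i,j$ exist. As in the reductions of [6], we store $M$ in the instance and use updates to switch rows and columns on and off.

Both theorems below allow time bounds that are amortized over the operations following the preprocessing. They also allow randomized algorithms in which each answer is correct with probability at least $2/3$, since we can take the majority of $O(\log n)$ independent copies.

### 4.2 Homogeneous servers

**Theorem 2.** *Assume the OMv conjecture, and fix $\alpha\ge2$ and $\varepsilon>0$. On instances with $N=\Theta(L^\alpha)$, no algorithm with polynomial preprocessing supports updates in time $O(L^{1-\varepsilon})$ and queries for $\mathrm{OPT}$ in time $O(L^{2-\varepsilon})$. This holds even if the tree is binary, bandwidths are unlimited, every client has range $L$, $W=O(L)$, and every update changes one demand by one unit.*

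*Proof.* Padding $M$ with zeros, we may assume that $n=2^\ell$. Put
$$
L=n+\ell+3,\qquad W=2n+5.
$$

*The tree.* Start with a path $s_1,\dots,s_n$, where $s_n$ is the root. Attach below $s_1$ the root of a complete binary tree of height $\ell$, with bottom nodes $a_1,\dots,a_n$. Thus $a_i$ is $\ell+j$ hops below $s_j$. Add three kinds of clients.

- *Row client $i$* is a child of $a_i$. Its demand is $2-u_i$.
- *Column client $j$* lies exactly $L$ hops below $s_j$, at the end of a private path. Its demand is $n+3-j-v_j$.
- Below $a_i$ hangs a path $d_{i,n},d_{i,n-1},\dots,d_{i,1}$. Each $d_{i,j}$ has a further child $o_{i,j}$, whose only child is *matrix client $(i,j)$*. Its demand is $n+3+j-M_{ij}$.

The tree is binary and has $\Theta(n^2)$ nodes. The distance from matrix client $(i,j)$ to $s_{j'}$ is
$$
2+(n-j+1)+\ell+j'=L+j'-j.
$$
So $s_{j'}$ is within its range exactly when $j'\le j$. We claim that
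$$
\mathrm{OPT}\le n^2+n-1\iff (u,v)\text{ is positive}. \tag{4}
$$

*From a placement to a positive pair.* Every matrix client has demand at least $n+3>W/2$, so the $n^2$ matrix clients have distinct servers. Column client $j$ can be served only on its private path or at $s_j$, so the $n$ column clients have distinct servers too.

If there are fewer than $n^2+n$ replicas, some matrix client $(i,j)$ shares its server with some column client $j'$. This server must be $s_{j'}$, and so $j'\le j$. The requests of $(i,j)$ pass through $a_i$. Under the *Closest* policy, row client $i$ is then also served by $s_{j'}$. The three demands add up to
$$
W+(j-j')+(1-u_i)+(1-M_{ij})+(1-v_{j'}).
$$
This is at most $W$ only if $j=j'$ and $u_i=M_{ij}=v_j=1$.

*From a positive pair to a placement.* Suppose that $u_i=M_{ij}=v_j=1$. Place replicas:

- at $s_j$, and at the parent of every column client other than $j$;
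- at $o_{i,k}$ for every $k\ne j$;
- for each $i'\ne i$, at $a_{i'}$ and at $o_{i',k}$ for every $k\ne n$.

The node $s_j$ serves row client $i$, column client $j$ and matrix client $(i,j)$, with load exactly $W$. For $i'\neq i$, the node $a_{i'}$ serves its row client and matrix client $(i',n)$, with load at most $2+(2n+3)=W$. Every other replica serves one client. All ranges are respected. The number of replicas is $n+(n-1)+(n-1)n=n^2+n-1$, which proves (4).

*Time.* For $\alpha>2$, add a new root with two children: $s_n$, and the root of a binary tree with $\Theta(L^\alpha)$ nodes whose clients have demand zero. The proof of (4) is unchanged, and the instance still has size polynomial in $n$.

Each pair $(u,v)$ needs at most $2n$ unit updates and one query. Since $L=\Theta(n)$, the assumed algorithm would handle $n$ pairs in time $O(n^{3-\varepsilon}\log n)$. This contradicts the Fact. ∎

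On these instances, DRP takes $O(L\log^3L)$ time per update.

### 4.3 Heterogeneous servers

Now let every internal node have its own fixed capacity. The objective is still the number of replicas.

**Theorem 3.** *Assume the OMv conjecture, and let $\varepsilon>0$. With heterogeneous capacities, no algorithm with polynomial preprocessing maintains $\mathrm{OPT}$ in time $O(N^{1/4-\varepsilon})$ per demand update. This holds even for trees of height 3 with $L=3$, unlimited bandwidths, and demands and capacities polynomial in $N$.*

*Proof.* We first encode positivity as a subset sum. Index rows and columns by $0,\dots,n-1$, and put $B=4n^2$ and $S=34B+n^2$. Create the following items.

| Item | Size | Active when |
|---|---|---|
| row $i$ | $10B+in$ | $u_i=1$ |
| column $j$ | $11B+j$ | $v_j=1$ |
| entry $(i,j)$ | $13B+n^2-in-j$ | $M_{ij}=1$ |
| one extra item | $S+1$ | always |

A set of total size $S$ avoids the extra item and has exactly three members. Their remainders modulo $B$ add up to less than $B$, so their coefficients of $B$ add up to 34. This forces one row, one column and one entry. The remainders then force their indices to agree. Thus some set of active items has total size $S$ exactly when $(u,v)$ is positive.

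*The tree.* Write $\sigma_x$ for the size of item $x$. Put $U=\sum_x(\sigma_x-1)$ and $K=U+1$. For each item $x$, the root has an internal child of capacity $K\sigma_x$. This *item node* has:

- a client of demand $K\sigma_x$ if $x$ is active, and of demand 0 otherwise;
- $\sigma_x-1$ internal children of capacity 1, each with one client of demand 1.

The root also has a client of demand $1+K\sum_{x\text{ inactive}}\sigma_x$. The total demand is therefore the constant $D=1+K\sum_x\sigma_x+U$. Give the root capacity $D-KS$, and give every client range 3. Because the extra item is always active, the root can always serve its own client, so the instance is feasible.

*Correctness.* The root must be a replica, and the other replicas must serve at least $KS$ requests. Suppose that there are at most $S$ of them. Let $X$ be the set of active items whose nodes are replicas. Such a node is saturated by its own client, so all its internal children are replicas too. Hence $\sum_{x\in X}\sigma_x\le S$.

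On the other hand, at most $K\sum_{x\in X}\sigma_x+U$ requests are served below the root. Since $U<K$, we get $\sum_{x\in X}\sigma_x\ge S$. So $X$ has total size exactly $S$.

Conversely, given active items of total size $S$, put replicas on their nodes, on the internal children of these nodes, and on the root. This is a valid set of size $S+1$. Hence $\mathrm{OPT}\le S+1$ exactly when $(u,v)$ is positive.

*Time.* There are $\Theta(n^2)$ items of size $\Theta(n^2)$, so $N=\Theta(n^4)$. Each pair needs at most $2n+1$ demand updates, and all intermediate instances are feasible. The assumed algorithm would handle $n$ pairs in time $O(n^{3-4\varepsilon}\log n)$, contradicting the Fact. ∎

## 5 Conclusion

We examined how far the $O(LN\log N)$ bound of [10] can be lowered when one input value changes at a time. With homogeneous servers, the factor $N$ can be replaced by logarithmic factors in $N$ and $W$, on every tree and with both QoS and bandwidth constraints. Under the OMv conjecture, the factor $L$ cannot be replaced by $L^{1-\varepsilon}$, and with heterogeneous servers a polynomial dependence on $N$ is unavoidable.

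The two bounds for homogeneous servers meet when $L=O(\sqrt N)$. For larger ranges, our construction only excludes update time $O(N^{1/2-\varepsilon})$. Whether an update time close to $\sqrt N$ can be achieved there remains open.
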